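\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.08in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Sl}{\mathsf S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\QMA}{\textup{QMA}}
\newcommand{\rk}{\operatorname{rank}_{\mathrm{psd}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Herm}{Herm}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
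\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Tight bounds on the semidefinite extension complexity\\ of the separable set at errors up to $d^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $r(d,a)$ be the least size of a semidefinite program (SDP) that approximates, to additive error $a$, the maximum acceptance probability of every measurement over the separable states on $\C^d\otimes\C^d$. We work in the extended-formulation model of Harrow, Natarajan, and Wu. Gharibian, Hecht, and Rudolph proved $r(d,a)\ge d^{\,\Omega(\min\{a^{-1/3},d^\theta\})}$ for $\theta<2/7$, large $d$, and small $a$, and asked whether the two exponents can be raised. We raise $1/3$ to any number below $2$ and $2/7$ to any number below $1$. More precisely, for all sufficiently large $d$ we prove
\[
 r(d,a)=\Bigl(2+\frac1{a^2d}\Bigr)^{\Theta(d)}\qquad\text{for every }0<a\le d^{-1/2}.
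\]
For $a$ between $d^{-1/2}$ and a small constant, we prove that $\log r(d,a)$ is at least of order $a^{-2}\log^2d/\log^2(a^{-1}\log d)$. The upper bound in the display follows from the de Finetti theorem of Jeronimo, Wu, and Xu. Two-sided symmetric extension is therefore optimal among all such SDPs, up to a polynomial in the size, at every error up to $d^{-1/2}$. Moreover, $d^{-1/2}$ is the exact scale of error at which size $2^{\Omega(d)}$ becomes necessary. In the same range of errors, the same formula gives the least input dimension of an approximate disentangler. For errors much larger than $d^{-1/2}$ a gap remains in general, but we show that the exponent $2$ is optimal for PPT measurements.
\end{abstract}

\section{Introduction}

A verifier who receives two unentangled proofs, as in the class $\QMA(2)$, is described by a \emph{test}: an operator $0\preceq Q\preceq I$ on $\C^d\otimes\C^d$. The best the provers can achieve is
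\[
 h(Q)=\max_{\sigma\in\Sep(d:d)}\Tr(Q\sigma),
\]
where $\Sep(d:d)$ is the set of separable states. The usual way to bound $h(Q)$ is to enlarge $\Sep(d:d)$ to a set with a semidefinite description, such as a level of the symmetric-extension hierarchy~\cite{DPS}. This paper asks how much could be gained by choosing the best possible SDP instead.

We use the model of Harrow, Natarajan, and Wu (HNW)~\cite{HNW}. One feasible region serves all tests, and each product state is represented by one feasible point (Definition~\ref{def:ef}). Write $r(d,a)$ for the least size of such an SDP with additive error $a$.

\paragraph{Previous work.}
Building on work of Scheiderer~\cite{Sch}, Fawzi~\cite{Faw} showed that no finite SDP is exact when $d\ge3$. HNW obtained a quasipolynomial lower bound at error $O(d^{-2})$ from the theorem of Lee, Raghavendra, and Steurer (LRS)~\cite{LRS}. Gharibian, Hecht, and Rudolph (GHR)~\cite{GHR} improved this to
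\begin{equation}\label{eq:ghr}
 r(d,a)\ge d^{\,c_\theta\min\{a^{-1/3},\,d^\theta\}}\qquad(\theta<2/7)
\end{equation}
for large $d$ and small $a$. They named the exponents $1/3$ and $2/7$ as the main quantitative questions left open for SDPs.

On the other side, Jeronimo, Wu, and Xu (JWX)~\cite{JWX} proved that Bose-symmetric extension to $m$ copies of each party has error $O(\sqrt d/m)$. For $d\ge4$ this gives
\begin{equation}\label{eq:upper}
 \log r(d,a)\le
 \begin{cases}
  C\,d\log\bigl(2+\frac1{a^2d}\bigr),&0<a\le d^{-1/2},\\[3pt]
  C\,\frac{\sqrt d}{a}\log(2+a^2d),&d^{-1/2}\le a\le1;
 \end{cases}
\end{equation}
see Section~\ref{sec:upper}.

\paragraph{Our results.}
We show that the first line of \eqref{eq:upper} is optimal throughout its range.

\begin{theorem}[Errors up to $d^{-1/2}$]\label{thm:small}
There are universal constants $c,C>0$ and $d_0$ such that, for $d\ge d_0$ and $0<a\le d^{-1/2}$,
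\[
 \Bigl(2+\frac1{a^2d}\Bigr)^{cd}\le r(d,a)\le\Bigl(2+\frac1{a^2d}\Bigr)^{Cd}.
\]
\end{theorem}

\begin{theorem}[Larger errors]\label{thm:large}
There are universal constants $c,a_0>0$ such that, for $d^{-1/2}\le a\le a_0$,
\[
 \log r(d,a)\ge\frac c{a^2}\left(\frac{\log d}{\log(a^{-1}\log d)}\right)^2\ge\frac c{a^2}.
\]
\end{theorem}

Both lower bounds hold in the other settings studied by GHR. These are threshold formulations with relative gap at most $a$, spectrahedral shadows that contain $\Sep(d:d)$ and lie within trace distance $a$ of it, and the two-particle bosonic versions (Lemma~\ref{lem:slack}).

\begin{corollary}[Exponents and the threshold for exponential size]\label{cor:exp}
\leavevmode
\begin{enumerate}
\item For fixed $0<\beta<2$ and $0<\theta<1$ there is $c>0$ with $r(d,a)\ge d^{\,c\min\{a^{-\beta},d^\theta\}}$ for all $d\ge d_0$ and $0<a\le a_0$.
\item Let $0<a_d\le1$ and $d\to\infty$. If $a_d=O(d^{-1/2})$, then $\log r(d,a_d)=\Omega(d)$. If $a_d\sqrt d\to\infty$, then $\log r(d,a_d)=o(d)$.
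\end{enumerate}
\end{corollary}

Call a test \emph{PPT} if its partial transpose also satisfies $0\preceq Q^\Gamma\preceq I$. Define $r_{\mathrm{PPT}}(d,a)$ by requiring accuracy only on PPT tests. For these, the power of $a$ can also be determined above $d^{-1/2}$.

\begin{theorem}[PPT tests]\label{thm:ppt}
There are universal constants $c,C,a_0>0$ such that, for $d^{-1/2}\le a\le a_0$,
\[
 c\,a^{-2}\le\log r_{\mathrm{PPT}}(d,a)\le C\,a^{-2}\log^2d.
\]
\end{theorem}

In all three theorems the lower bounds are our contribution. The upper bound in Theorem~\ref{thm:ppt} follows from a recent de Finetti theorem~\cite{LOCC}.

\paragraph{Comparison with GHR.}
At $a=d^{-1/2}$, the bound \eqref{eq:ghr} gives $\log r=\Omega(d^{1/6}\log d)$, while the true order is $d$. As $a\to0$ in fixed dimension, \eqref{eq:ghr} stops growing, while Theorem~\ref{thm:small} gives a power of $1/a$. At small constant error, \eqref{eq:ghr} is polynomial in $d$ and Theorem~\ref{thm:large} is superpolynomial.

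The pair of exponents in Corollary~\ref{cor:exp} is extremal in the following sense. By \eqref{eq:upper}, a bound of that form is false for $\theta>1$. For each $\beta>2$, it is also false once $\theta$ is close enough to $1$.

\paragraph{Application to approximate disentanglers.}
An $(\varepsilon,\delta)$-approximate disentangler is a channel from $\C^D$ to $\C^d\otimes\C^d$ with two properties. Each output is $\varepsilon$-close in trace distance to a separable state, and each separable state is $\delta$-close to an output. Bostanci et al.~\cite{BGH} proved $\log D=\Omega(\sqrt d)$ for fixed $\varepsilon+\delta<2/3$. We determine the order of $\log D$ at small errors.

\begin{corollary}[Optimal input dimension]\label{cor:dis}
For sufficiently large $d$ and $0<a\le d^{-1/2}$, the least input dimension $D$ of an approximate disentangler with $\varepsilon+\delta\le a$ satisfies
\[
 \log D=\Theta\Bigl(d\log\Bigl(2+\frac1{a^2d}\Bigr)\Bigr),
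\]
with universal implied constants.
\end{corollary}

\paragraph{The SDP model and related work.}
Our lower bounds concern SDPs whose constraints are fixed before the test is known. They do not bound the running time of general algorithms.

Since GHR appeared, much stronger PSD-rank bounds than those of LRS have been proved: for perfect matchings~\cite{OAI}, for constraint satisfaction by Kothari and Lin~\cite{KL}, and through bounded independence~\cite{BI}. One could insert a hard constraint satisfaction problem into a protocol with two short proofs, as HNW did. However, on $m$ variables the protocol of Le Gall, Nakagawa, and Nishimura~\cite{LNN} has gap about $1/m$, and there are only $2^m$ assignments. That route therefore cannot go beyond $\exp(O(1/a))$, and it reaches size $2^{\Omega(d)}$ only at errors $O(1/d)$. The optimal scale $d^{-1/2}$ calls for different tests. At constant error, a quasipolynomial bound is what one would expect from these works and the protocol of Aaronson et al.~\cite{ABD}. The main point of Theorem~\ref{thm:large} is its dependence on $a$.

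In fixed dimension, Zeiss and Berta~\cite{ZB} found the optimal convergence rates of the symmetric-extension hierarchies. Their lower bounds apply to those hierarchies, whereas ours apply to every formulation.

\paragraph{Techniques.}
Like HNW and GHR, we bound the PSD rank of a slack matrix. There are three constructions.

First, a Gaussian Hermitian matrix on $\C^n\otimes\C^n$, scaled to norm one, has expectation $O(n^{-1/2})$ in every product state. Yet a product state planted with strength $a$ is invisible to polynomials of degree much below $a^{-2}$. This is the low-degree calculation familiar from tensor PCA~\cite{KWB}. We turn it into the bound $\exp(\Omega(a^{-2}))$ by pairing the slack matrix with a truncated likelihood ratio, the pseudo-calibration of Barak et al.~\cite{BHK}.

Second, we give each prover $k$ registers and apply a weak random gate to each of the $k^2$ pairs across the cut. The planted phases add up linearly, while the random phases add up like a random walk. This gains a factor $k$ in the gap, in analogy with the birthday effect in~\cite{ABD}. The product test of Harrow and Montanaro~\cite{HM} penalizes entanglement among one prover's registers, but only to second order. We therefore have to show that the random circuit rewards such entanglement very little at first order.

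Third, to pass below $d^{-1/2}$, we compose a hard test with a linear map that shrinks the relevant states by a factor $\delta$. This multiplies the gap by $\delta^4$, with no loss that depends on $d$, and raises the rank bound to $\delta^{-\Omega(d)}$. Magnifying a homogeneous form near a zero is the idea behind~\cite{Sch,Faw}, and it also appears in~\cite{ZB}.

All the rank bounds rest on Lemma~\ref{lem:gram}, which builds a Gram matrix one coordinate at a time. We associate the idea of choosing matrix square roots with decaying Fourier weight, coordinate by coordinate, with~\cite{OAI}. Related lifting theorems appear in~\cite{KL,BI}. We claim no priority for this general method, and we prove the versions that we need.

\paragraph{Open questions.}
For $a\gg d^{-1/2}$, Theorem~\ref{thm:large} does not match \eqref{eq:upper}. In particular, we do not settle the question of GHR whether constant error forces size $\exp(d^{\Omega(1)})$. By Theorem~\ref{thm:ppt}, such a bound would need tests that are not PPT. We have also not tried to optimize the constants in Theorem~\ref{thm:small}.

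\paragraph{Generative AI disclosure.}
This paper, including its proofs, was produced by an AI model. The proofs have not been formally verified.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and lists standard tools. Section~\ref{sec:rank} proves two general PSD-rank bounds, and Section~\ref{sec:tests} constructs the random tests. Section~\ref{sec:xc} proves the three theorems. Section~\ref{sec:dis} treats disentanglers.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $\norm\cdot$ for Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm\cdot_2$ for the $L^2$ norm of a scalar function. The negative part of a symmetric matrix $L$ is $L_-\succeq0$. For a vector $y$ and an index set $U$, put $y^U=\prod_{i\in U}y_i$. We use the notation $h(W)$ for every Hermitian $W$.

\subsection{Extended formulations and the slack matrix}

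\begin{definition}[{\cite{HNW}; see \cite[Def.~5.1]{GHR}}]\label{def:ef}
A \emph{formulation of size $r$} has three parts:
\begin{enumerate}
\item an affine section $\mathcal P$ of the cone of real PSD $r\times r$ matrices;
\item an affine function $\Phi_Q:\mathcal P\to[0,1]$ for each test $Q$;
\item a point $\iota(\tau)\in\mathcal P$ for each pure product state $\tau$, with $\Phi_Q(\iota(\tau))=\Tr(Q\tau)$ for all $Q$.
\end{enumerate}
It has \emph{additive error} $a$ if $\sup_{\mathcal P}\Phi_Q\le h(Q)+a$ for all tests. For $0<s<c\le1$, it is \emph{$(c,s)$-approximate} if $h(Q)\le s$ implies $\sup_{\mathcal P}\Phi_Q\le c$. Its \emph{relative gap} is then $(c-s)/\min\{s,1-s\}$.
\end{definition}

Suppose that a set of states is an affine image $\pi(\mathcal P)$, contains $\Sep(d:d)$, and lies within trace distance $a$ of it. Then $\Phi_Q(Y)=\Tr(Q\pi(Y))$ defines a formulation with additive error $a$. In the bosonic variant, only the states $\psi\otimes\psi$ are embedded, and $h$ is replaced by the maximum over these states.

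The PSD rank $\rk Z$ of a nonnegative matrix $Z$, possibly infinite, is the least size of real PSD matrices $A_i,B_j$ with $Z(i,j)=\Tr(A_iB_j)$. For tests $Q$ and unit vectors $\psi\in\R^d$, define
\[
 \Sl_{d,a}(Q,\psi)=a+h(Q)-\ip{\psi\otimes\psi}{Q(\psi\otimes\psi)}.
\]
Padding with zeros shows that $\Sl_{d',a}$ is a submatrix of $\Sl_{d,a}$ for $d'\le d$.

\begin{lemma}\label{lem:slack}
If a formulation of size $r$, ordinary or bosonic, has additive error or relative gap at most $a$, then $\rk\Sl_{d,a}\le r+1$. If the additive error is guaranteed only for some tests, the bound holds for the corresponding rows.
\end{lemma}

\begin{proof}
The values of nonnegative affine functions on $\mathcal P$ at points of $\mathcal P$ form a matrix of PSD rank at most $r+1$; see~\cite{GPT} and~\cite[Lem.~5.2]{GHR}. In the additive case, use the functions $a+h(Q)-\Phi_Q$.

In the threshold case, put $u=\min\{s,1-s\}$ and $Q'=sI+u(Q-h(Q)I)$. This is a test with $h(Q')=s$. Hence $a+(s-\Phi_{Q'})/u$ is nonnegative on $\mathcal P$, and it takes the required values. The same functions work in the bosonic case, because the bosonic maximum is at most $h$.
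\end{proof}

We need a version of the rescaling of Bri\"et, Dadush, and Pokutta~\cite{BDP}.

\begin{lemma}\label{lem:scale}
Suppose $\rk Z\le r$ and $K(i)=\sup_jZ(i,j)$ is finite for each $i$. Then $Z$ has a PSD factorization with $\Tr A_i\le K(i)$ and $\Tr B_j\le r$. If $i$ ranges over a compact metric space, and $Z$ is bounded and continuous in $i$, we may instead take $A_i$ Borel in $i$ with $\Tr A_i\le\sup Z$.
\end{lemma}

\begin{proof}
Assume $Z\ne0$. Compress all factors to the span of the ranges of the $A_i$. Some finite sum of the $A_i$ is then positive definite, so the $B_j$ are bounded. Compress again, to the span of the ranges of the $B_j$.

The closed convex hull of the $B_j$ now contains a positive definite matrix of maximum determinant. After a congruence, with the inverse congruence applied to the $A_i$, this matrix is $I$. Differentiating $\log\det$ from $I$ towards $B_j$ gives $\Tr B_j\le r$. Since $I$ lies in the hull, $\Tr A_i\le K(i)$.

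For the last claim, consider the PSD matrices $A$ with $\Tr A\le\sup Z$ and $\Tr(AB_j)=Z(i,j)$ for all $j$. They form a nonempty compact set whose graph over $i$ is closed. Such a family has a Borel selection.
\end{proof}

\subsection{Gaussian estimates}

Let $g$ be a standard Gaussian vector in a finite-dimensional real Euclidean space. Define the Hermite polynomials $H_m(v,g)$ by
\[
 \exp\bigl(z\ip vg-z^2\norm v^2/2\bigr)=\sum_{m\ge0}z^mH_m(v,g).
\]
Different degrees are orthogonal. For square-integrable $F$ and real $z$,
\begin{equation}\label{eq:hermite}
 \E H_m(v,g)H_m(v',g)=\frac{\ip v{v'}^m}{m!},\qquad
 \E F(g+zv)=\sum_mz^m\,\E F(g)H_m(v,g).
\end{equation}
We also use Gaussian concentration and the Gaussian Poincar\'e inequality~\cite{BLM}.

\begin{lemma}\label{lem:net}
Let $F(g;u_1,\dots,u_l)$ take values in a Hilbert space and be linear or antilinear in each $u_i\in\C^n$. Suppose that, for all unit vectors $u_i$, the function $g\mapsto\norm F$ is $\sigma$-Lipschitz and has mean at most $\mu$. Then the supremum of $\norm F$ over unit vectors has $L^2$ norm at most $2\mu+O\bigl(\sigma\sqrt{nl\log(2l)}\bigr)$.
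\end{lemma}

\begin{proof}
The unit sphere has a $1/(2l)$-net with at most $(1+4l)^{2n}$ points. Replacing the $u_i$ one at a time shows that the supremum is at most twice the maximum over tuples of net points. At each tuple, $\Pr[\norm F>\mu+s]\le e^{-s^2/2\sigma^2}$. Take a union bound and integrate.
\end{proof}

\subsection{The product test}

Let $A=A_1\cdots A_k$ and $B=B_1\cdots B_k$, where each register is $\C^n$. A vector in $A$ or $B$ is \emph{fully product} if it is a tensor product over the $k$ registers. Let $P$ be the tensor product of the projectors onto the symmetric subspaces of the pairs $A_iB_i$.

\begin{lemma}[Harrow--Montanaro]\label{lem:product}
There is a universal $C_0$ such that, for all unit $\phi\in A$ and $\chi\in B$, some fully product unit vectors $\alpha,\beta$ satisfy
\[
 \norm{\phi-\alpha}^2+\norm{\chi-\beta}^2\le C_0\ip{\phi\otimes\chi}{(I-P)(\phi\otimes\chi)}.
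\]
\end{lemma}

\begin{proof}
Let $1-e_\phi$ be the largest squared overlap of $\phi$ with a fully product unit vector. By~\cite[Thm.~1]{HM}, the test $P$ rejects $\phi\otimes\phi$ with probability $\Omega(e_\phi)$, uniformly in $n$ and $k$. In terms of reduced states, $P$ accepts $\phi\otimes\chi$ with probability $2^{-k}\sum_{S\subseteq[k]}\Tr(\phi_S\chi_S)$. This is at most the average of the acceptance probabilities of $\phi\otimes\phi$ and $\chi\otimes\chi$. Finally, with a suitable phase, the best $\alpha$ has $\norm{\phi-\alpha}^2\le2e_\phi$, and likewise for $\beta$.
\end{proof}

\section{Gram matrices and two PSD-rank bounds}\label{sec:rank}

All matrices in this section are real.

\subsection{A Gram matrix of small Frobenius norm}

\begin{lemma}\label{lem:two}
Suppose $A_0\pm A_1\succeq0$, and define $V_0,V_1$ by $V_0\pm V_1=(A_0\pm A_1)^{1/2}$. Then $A_0=V_0^2+V_1^2$, $A_1=V_0V_1+V_1V_0$, and
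\[
 2\norm{V_0V_1}_F^2+2\norm{V_1^2}_F^2\le\norm{A_1}_F^2.
\]
\end{lemma}

\begin{proof}
The identities follow by squaring. They give
\[
 \norm{A_1}_F^2=2\norm{V_0V_1}_F^2+2\Tr(V_0V_1V_0V_1).
\]
Both $V_0-V_1$ and $V_1(V_0+V_1)V_1$ are PSD. The trace of their product, which equals $\Tr(V_0V_1V_0V_1)-\Tr V_1^4$, is therefore nonnegative.
\end{proof}

Let $\Omega$ and $\Xi$ be probability spaces. Let $R_+$ and $R_-$ be Markov kernels, so that $R_\pm f(\xi)$ is the average of a function $f$ on $\Omega$ under a probability measure depending on $\xi\in\Xi$. Put $R_0=(R_++R_-)/2$ and $R_1=(R_+-R_-)/2$. Assume that, for some $w\ge1$ and all bounded measurable $f$,
\begin{equation}\label{eq:kernel}
 \norm{R_0f}_2^2+w^4\norm{R_1f}_2^2\le\norm f_2^2.
\end{equation}
For $U\subseteq[N]$, let $R_U$ apply $R_1$ in the coordinates of $U$ and $R_0$ in the others. It acts entrywise on matrix-valued functions.

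\begin{lemma}\label{lem:gram}
Let $A$ be a bounded measurable PSD-valued function on $\Omega^N$, and let $0\le\rho\le1$. There are PSD block matrices $G(\xi)=(G_{S,T}(\xi))_{S,T\subseteq[N]}$, for $\xi\in\Xi^N$, such that $\E\norm G_F^2\le\E\norm A_F^2$ and
\[
 R_UA(\xi)=\sum_{S\triangle T=U}\rho^{2\abs{S\cap T}}\,w^{-\abs S-\abs T}\,G_{S,T}(\xi)
 \qquad\text{for all $U$ and $\xi$.}
\]
\end{lemma}

\begin{proof}
First let $N=1$. For each $\xi$, apply Lemma~\ref{lem:two} to $A_0=R_0A(\xi)$ and $A_1=R_1A(\xi)$, and set
\[
 G(\xi)=\begin{pmatrix}V_0^2+(1-\rho^2)V_1^2&wV_0V_1\\ wV_1V_0&w^2V_1^2\end{pmatrix}\succeq0.
\]
Its blocks satisfy
\begin{equation}\label{eq:recover}
 A_0=G_{00}+\rho^2w^{-2}G_{11},\qquad A_1=w^{-1}(G_{01}+G_{10}).
\end{equation}
Since $0\preceq G_{00}\preceq A_0$, Lemma~\ref{lem:two} gives $\norm G_F^2\le\norm{A_0}_F^2+w^4\norm{A_1}_F^2$. Average over $\xi$ and apply \eqref{eq:kernel} to each entry of $A$.

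For general $N$, perform this step in the first coordinate with the others held fixed. The result is a bounded measurable PSD-valued function on $\Xi\times\Omega^{N-1}$, with matrices of twice the size. Apply the step to this new function in the second coordinate, and continue. The mean squared Frobenius norm never increases. The relations \eqref{eq:recover} are linear, so they commute with averaging in later coordinates. Composing them gives the stated identity.
\end{proof}

\subsection{Matrices with Gaussian rows}

Let $X$ be a finite set with the uniform distribution, and let $v_x\in\R^M$ for $x\in X$. Fix an integer $t\ge1$. With $x,x'$ independent, put
\[
 \cD_x(g)=\sum_{m=0}^{2t}H_m(v_x,g),\qquad
 \lambda_m=\frac{2^m}{m!}\,\E\abs{\ip{v_x}{v_{x'}}}^m.
\]

\begin{proposition}\label{prop:gauss}
Let $Z:\R^M\times X\to[0,\infty)$ be Borel with $\rk Z\le r$. Suppose $K(g)=\max_xZ(g,x)$ is square integrable. Then
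\[
 \E_{g,x}\,Z(g,x)\cD_x(g)\ge-r\norm K_2\Bigl(\sum_{t<m\le2t}\lambda_m\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
Take factors $A_g,B_x$ from Lemma~\ref{lem:scale}, and put $L(g)=\E_x\cD_x(g)B_x$. For every $g$,
\[
 \E_xZ(g,x)\cD_x(g)=\Tr(A_gL(g))\ge-K(g)\norm{L(g)_-}_F.
\]
By Cauchy--Schwarz, it suffices to prove
\begin{equation}\label{eq:negative}
 \E\norm{L(g)_-}_F^2\le r^2\sum_{t<m\le2t}\lambda_m.
\end{equation}

\paragraph{Passing to the cube.}
Let $q$ be large and $N=Mq$. Form $\mu_x\in\R^N$ by repeating each coordinate of $v_x/\sqrt q$ exactly $q$ times. This preserves inner products, and $\rho=\max_{x,j}\abs{\mu_{x,j}}$ is $O(q^{-1/2})$. For uniform $\omega\in\{\pm1\}^N$, define
\[
 L_U=\E_x\,\mu_x^UB_x,\qquad L^{(q)}(\omega)=\sum_{\abs U\le2t}\omega^UL_U.
\]
Each set of size $m$ corresponds to $m!$ ordered tuples, so
\begin{equation}\label{eq:level}
 2^m\sum_{\abs U=m}\norm{L_U}_F^2
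 \le\frac{2^m}{m!}\,\E\bigl[\ip{v_x}{v_{x'}}^m\Tr(B_xB_{x'})\bigr]\le r^2\lambda_m.
\end{equation}

The sum $\sum_{\abs U=m}\omega^U\mu_x^U$ is the coefficient of $z^m$ in $\prod_j(1+z\omega_j\mu_{x,j})$. The formal logarithm of this product begins with $z\ip{v_x}{g^{(q)}}-z^2\norm{v_x}^2/2$, where $g^{(q)}\in\R^M$ consists of the normalized block sums of $\omega$. Every later coefficient is at most $N\rho^3=o(1)$ in absolute value. By the central limit theorem, $L^{(q)}(\omega)$ converges in distribution to $L(g)$. By Fatou's lemma, it is enough to prove \eqref{eq:negative} for $L^{(q)}$ with an additional error $o(1)$.

\paragraph{The estimate on the cube.}
Apply Lemma~\ref{lem:gram} to $A=L^{(q)}_-$. Take $\Omega=\{\pm1\}$, let $\Xi$ be a point, and set $R_\pm f=f(\pm1)$ and $w=1$. Then \eqref{eq:kernel} is Parseval's identity, and $R_UA$ is a Fourier coefficient. Therefore
\begin{equation}\label{eq:pairing}
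 -\E\norm A_F^2=\E\Tr(AL^{(q)})
 =\sum_{\abs{S\triangle T}\le2t}\rho^{2\abs{S\cap T}}\Tr(G_{S,T}L_{S\triangle T}).
\end{equation}
The block matrix with entries $\rho^{2\abs{S\cap T}}L_{S\triangle T}$, over all $S,T\subseteq[N]$, equals
\[
 \E_x\left[\bigotimes_{j=1}^N\begin{pmatrix}1&\mu_{x,j}\\ \mu_{x,j}&\rho^2\end{pmatrix}\otimes B_x\right]\succeq0.
\]
The terms of \eqref{eq:pairing} with $\abs S,\abs T\le t$ pair a principal submatrix of this matrix with one of $G$. Their sum is nonnegative.

Each remaining pair has $\abs{S\triangle T}>t$ or $S\cap T\ne\emptyset$. Given $U=S\triangle T$ and $S\cap T$, there are $2^{\abs U}$ pairs. By \eqref{eq:level}, the sum of $\rho^{4\abs{S\cap T}}\norm{L_{S\triangle T}}_F^2$ over the remaining pairs is at most
\[
 \Sigma=r^2\sum_{t<m\le2t}\lambda_m+\bigl((1+\rho^4)^N-1\bigr)r^2\sum_{m\le2t}\lambda_m.
\]
The second term is $o(1)$ because $N\rho^4\to0$. Cauchy--Schwarz in \eqref{eq:pairing} gives $\E\norm A_F^2\le\norm G_F\sqrt\Sigma$. Since $\norm G_F^2\le\E\norm A_F^2$, we conclude that $\E\norm A_F^2\le\Sigma$.
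\end{proof}

\subsection{Matrices built from small inner products}

Call a function on $\{\pm1\}^N$ \emph{$t$-sos} if it is a sum of squares of polynomials of degree at most $t$. Let $S^3$ be the unit sphere of $\R^4$.

\begin{proposition}\label{prop:lift}
Let $0<\delta\le1/2$, and let $f:\{\pm1\}^N\to\R$ have degree at most $2t$. Let $Z:(S^3)^N\times(S^3)^N\to[0,2]$ be continuous, with
\[
 Z(p,\xi)=f(y)\qquad\text{whenever }\ip{p_i}{\xi_i}=\delta y_i\text{ for all }i.
\]
If $\rk Z\le r$, then $f+2^{N+1}r(2\delta)^{t/2}$ is $t$-sos.
\end{proposition}

\begin{proof}
Take $\Omega=\Xi=S^3$ with the uniform measure, and let $R_\pm$ average over $\{p:\ip p\xi=\pm\delta\}$. Write $\delta=\sin\vartheta$. By the Funk--Hecke formula, $R_\pm$ multiplies spherical harmonics of degree $j$ by
\[
 (\pm1)^j\,\frac{\sin\bigl((j+1)(\pi/2-\vartheta)\bigr)}{(j+1)\cos\vartheta}.
\]
Thus $R_0$ kills odd functions and is a contraction on even ones, while $R_1$ kills even functions. For odd $j$, the numerator has absolute value $\abs{\sin((j+1)\vartheta)}\le(j+1)\delta$. Hence $\norm{R_1}\le2\delta$, and \eqref{eq:kernel} holds with $w=(2\delta)^{-1/2}$.

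Take factors with $A_p$ Borel, $\Tr A_p\le2$, and $\Tr B_\xi\le r$. Apply Lemma~\ref{lem:gram} with $\rho=1$, and fix $\xi$ with $\norm{G(\xi)}_F\le2$. The scalar matrix $\Gamma_{S,T}=\Tr(G_{S,T}(\xi)B_\xi)$ is PSD, and $\norm\Gamma_F\le2r$. Averaging $Z(p,\xi)$ over all $p$ with $\ip{p_i}{\xi_i}=\delta y_i$ gives
\[
 f(y)=\sum_Uy^U\Tr\bigl(R_UA(\xi)B_\xi\bigr)=\sum_{S,T}w^{-\abs S-\abs T}\,\Gamma_{S,T}\,y^Sy^T.
\]

The terms with $\abs S,\abs T\le t$ form a $t$-sos function $f_0$. The difference $f-f_0$ has degree at most $2t$. The absolute values of its Fourier coefficients sum to at most
\[
 w^{-t}\sum_{S,T}\abs{\Gamma_{S,T}}\le2^{N+1}r(2\delta)^{t/2}.
\]
Any $U$ of size at most $2t$ splits into sets $S,T$ of size at most $t$, and then $1\pm y^U=\frac12(y^S\pm y^T)^2$. Adding the displayed bound therefore makes $f-f_0$ a $t$-sos function.
\end{proof}

\section{Product states and random tests}\label{sec:tests}

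Fix $k\ge1$ and $n\ge2$. Let $X$ consist of the tuples $x=(x_1,\dots,x_k)$ with $x_i\in\{\pm n^{-1/2}\}^n$. Put
\[
 \psi_x=x_1\otimes\dots\otimes x_k,\qquad
 \Pi_{ij}(x)=x_ix_i^{\mathsf T}\otimes x_jx_j^{\mathsf T}.
\]
Our tests are indexed by $g=(g_{ij})_{i,j\in[k]}$. The $g_{ij}$ are independent standard Gaussians in $\Herm(\C^n\otimes\C^n)$ with the Frobenius inner product, so $\E g_{ij}^2=n^2I$. Both $g_{ij}$ and $\Pi_{ij}(x)$ act on $A_iB_j$. For a parameter $0<\varphi\le1/100$, define $\cD_x$ using
\[
 v_x=\frac{\varphi n}k\bigl(\Pi_{ij}(x)\bigr)_{i,j},\qquad
 t=\Bigl\lfloor\frac{k^2}{2000\varphi^2}\Bigr\rfloor.
\]

\begin{lemma}\label{lem:criterion}
Let $Z(g,x)=b(g)-F(g,x)\ge0$, where $b$ and $F$ are Borel and square integrable. With $K(g)=\max_xZ(g,x)$,
\[
 \norm K_2\,\rk Z\ge2^t\bigl(\E_{g,x}F(g,x)\cD_x(g)-2\norm b_2\bigr).
\]
\end{lemma}

\begin{proof}
We have $\ip{v_x}{v_{x'}}=(\varphi Y/k)^2$, where $Y=\sum_in\ip{x_i}{x_i'}^2$. The even moments of a normalized sum of random signs are at most those of a standard Gaussian. Hence the moments of $Y$ are at most those of a $\chi^2$ variable with $k$ degrees of freedom, and $\E Y^{2m}\le(k+4m)^{2m}$. For $1\le m\le2t$, the bound $m!\ge(m/e)^m$ gives
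\[
 \lambda_m\le\Bigl(\frac{2e\varphi^2(1+4m/k)^2}m\Bigr)^m
 \le\Bigl(4e\varphi^2+\frac{128e\varphi^2t}{k^2}\Bigr)^m\le4^{-m}.
\]
By \eqref{eq:hermite}, $\norm{\E_x\cD_x}_2^2\le\sum_{m\le2t}\lambda_m\le4/3$. Therefore $\E\,b(g)\cD_x(g)\le2\norm b_2$. Also $\sum_{t<m\le2t}\lambda_m\le4^{-t}$. Now apply Proposition~\ref{prop:gauss}.
\end{proof}

\subsection{One Gaussian matrix}

\begin{proposition}\label{prop:one}
There are universal $c_1,a_1>0$ with the following property. If $a\le a_1$ and $n\ge a^{-2}$, then the submatrix of $\Sl_{n,a}$ indexed by PPT tests and by $\{\pm n^{-1/2}\}^n$ has PSD rank at least $\exp(c_1/a^2)$.
\end{proposition}

\begin{proof}
Take $k=1$, and let $\nu(g)=\max\{\norm g,\norm{g^\Gamma}\}$. Partial transposition preserves the law of $g$. Apply Lemma~\ref{lem:net} to $\ip{u_1}{gu_2}$ and to $\ip{u_1\otimes u_2}{g(u_3\otimes u_4)}$, with $\mu=\sigma=1$. This gives a universal $C_1$ with
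\[
 \norm\nu_2\le C_1n,\qquad\norm{h(g)}_2\le C_1\sqrt n\le C_1an.
\]
For $g\ne0$, the operator $Q_g=\frac12(I+g/\nu(g))$ is a PPT test. Rescale its row to obtain
\[
 Z(g,x)=2\nu(g)\,\Sl_{n,a}(Q_g,\psi_x)
 =\underbrace{2a\nu(g)+h(g)}_{b(g)}-\underbrace{\Tr\bigl(g\,\Pi_{11}(x)\bigr)}_{F(g,x)},
\]
and let $Z(0,x)=0$. Then $\norm b_2\le3C_1an$ and $\norm K_2\le4C_1n$.

Since $\E F(g+zv_x,x)=z\varphi n$, equation \eqref{eq:hermite} gives $\E F\cD_x=\varphi n$. Choose $\varphi=7C_1a$. Lemma~\ref{lem:criterion} yields $\rk Z\ge2^ta/4$ with $t=\Omega(a^{-2})$, which proves the claim for small $a_1$.
\end{proof}

\subsection{A circuit of weak random gates}

\begin{proposition}\label{prop:circuit}
There are universal $c_2,a_2>0$ such that, for $a\le a_2$, $k\ge1$, and $n\ge k^2/a^2$,
\[
 \rk\Sl_{n^k,a}\ge\exp(c_2k^2/a^2).
\]
\end{proposition}

\begin{proof}
Put $\kappa=1/(8kn)$, fix an order on the pairs $(i,j)$, and define
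\[
 \cU(g)=\prod_{i,j}e^{\ii\kappa g_{ij}},\qquad J(g)=\frac{\cU(g)-\cU(g)^*}{2\ii}.
\]
The law of $g_{ij}$ is invariant under negation and under unitary conjugation. Since $\cos u\ge1-u^2/2$, it follows that for $0\le s\le1$,
\begin{equation}\label{eq:mean}
 \E e^{\pm\ii s\kappa g_{ij}}=\zeta_sI,\qquad1-\frac1{128k^2}\le\zeta_s\le1.
\end{equation}
In particular, $\E\cU$ is a real multiple of $I$.

\paragraph{Step 1: the planted value.}
Fix $x$, and put $\Psi=\psi_x\otimes\psi_x$. The function
\[
 u(z)=\E\ip\Psi{\cU(g+zv_x)\Psi}=\sum_mu_mz^m
\]
is entire. Each gate has norm at most $\exp(\abs z\kappa\varphi n/k)$, so $\abs{u(z)}\le e^{\abs z\varphi/8}$. Cauchy's estimate gives $\abs{u_m}\le e(\varphi/8)^m$. The coefficient $u_0$ is real, and Duhamel's formula gives
\[
 u_1=\frac{\ii\varphi}{8k^2}\sum_{i,j}\int_0^1\E\ip{\cU_1^*\Psi}{\Pi_{ij}(x)\,\cU_2\Psi}\,ds.
\]
Here $\cU=\cU_1\cU_2$ is the circuit cut at a fraction $s$ of the gate $(i,j)$.

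Each of $\cU_1^*$ and $\cU_2$ is a product of at most $k^2$ independent factors. By \eqref{eq:mean}, its mean is $\zeta I$ for some $\zeta\ge1-1/128$. Hence $\E\norm{\cU_2\Psi-\Psi}^2\le1/64$, and likewise for $\cU_1^*$. Since $\Pi_{ij}(x)\Psi=\Psi$, the integrand has real part at least $3/4$. For $F(g,x)=\ip\Psi{J(g)\Psi}$, equation \eqref{eq:hermite} now yields
\begin{equation}\label{eq:signal}
 \E_gF(g,x)\cD_x(g)=\operatorname{Im}\sum_{m\le2t}u_m
 \ge\frac{3\varphi}{32}-e\sum_{m\ge2}\Bigl(\frac\varphi8\Bigr)^m\ge\frac\varphi{16}.
\end{equation}

\paragraph{Step 2: the first-order response to one prover.}
Let $\alpha\in A$ and $\beta,\beta'\in B$ be fully product unit vectors. We claim that
\begin{equation}\label{eq:response}
 \E\norm[\big]{(I\otimes\langle\beta'|)\,J(g)(\alpha\otimes\beta)}^2\le\frac2n.
\end{equation}

Let $V=e^{\ii\kappa g_{ij}}$. The channel $\tau\mapsto\E V\tau V^*$ on $A_iB_j$ is unitarily covariant, so it has the form $(1-p)\tau+p\Tr(\tau)I/n^2$. Taking its trace as a linear map gives
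\[
 1-p+p/n^4=\E\abs{\Tr V/n^2}^2.
\]
The right side lies in $[\zeta_1^2,1]$, which forces $0\le p\le1$. The gradient of $\Tr V/n^2$ with respect to $g_{ij}$ has squared norm $\kappa^2/n^2$. The Poincar\'e inequality therefore gives $1-p\le\zeta_1^2+\kappa^2/n^2$.

On average over $g$, each gate thus replaces its two registers by the maximally mixed state, independently with probability $p$. If this happens at least once, some $B_j$ ends up maximally mixed, and $\beta'$ is observed with probability at most $1/n$. Consequently, the vector $Y=(I\otimes\langle\beta'|)\,\cU(\alpha\otimes\beta)$ satisfies
\[
 \E\norm Y^2\le(1-p)^{k^2}\abs{\ip{\beta'}\beta}^2+\frac1n,\qquad
 \norm{\E Y}^2=\zeta_1^{2k^2}\abs{\ip{\beta'}\beta}^2.
\]
Its variance is at most $k^2\kappa^2/n^2+1/n\le2/n$. The same argument applies to $\cU^*$. The two means cancel in $J$, which proves \eqref{eq:response}.

Let $\eta(g)$ be the supremum of the norm in \eqref{eq:response}, and of its analogue with $A$ and $B$ exchanged, over all fully product unit vectors. We have
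\[
 \norm{J(g)-J(g')}\le\kappa\sum_{i,j}\norm{g_{ij}-g'_{ij}}
 \le\frac1{8n}\Bigl(\sum_{i,j}\norm{g_{ij}-g'_{ij}}_F^2\Bigr)^{1/2}.
\]
Lemma~\ref{lem:net} with $l=3k$ and $\sigma=1/(8n)$ gives a universal $C_2$ with
\begin{equation}\label{eq:eta}
 \norm\eta_2\le C_2k/\sqrt n\le C_2a.
\end{equation}

\paragraph{Step 3: arbitrary unentangled proofs.}
With $C_0$ from Lemma~\ref{lem:product}, define
\[
 W_g=J(g)-3C_0(I-P).
\]
Let $\phi\in A$ and $\chi\in B$ be unit vectors, and take $\alpha,\beta$ from that lemma. Write $\phi'=\phi-\alpha$, $\chi'=\chi-\beta$, and $s=\norm{\phi'}+\norm{\chi'}\le4$. The vector
\[
 \Delta=\phi\otimes\chi-\alpha\otimes\beta=\phi'\otimes\beta+\alpha\otimes\chi'+\phi'\otimes\chi'
\]
has norm at most $s$, because it also equals $\phi'\otimes\chi+\alpha\otimes\chi'$. By the definition of $\eta$, we have $\abs{\ip\Delta{J(\alpha\otimes\beta)}}\le\eta s+s^2/4$. Therefore
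\[
 \ip{\phi\otimes\chi}{J(\phi\otimes\chi)}\le\eta+2\eta s+\tfrac32s^2
 \le9\eta+3\bigl(\norm{\phi'}^2+\norm{\chi'}^2\bigr).
\]
The penalty in $W_g$ cancels the last term, so $h(W_g)\le9\eta(g)$. On $\psi_x\otimes\psi_x$ the penalty vanishes, and $W_g$ has expectation $F(g,x)\ge-\eta(g)$. Thus $\abs{h(W_g)}\le9\eta(g)$.

\paragraph{Step 4: the rank bound.}
Put $C_3=1+3C_0$. Then $Q_g=\frac12(I+W_g/C_3)$ is a test, and
\[
 Z(g,x)=2C_3\,\Sl_{n^k,a}(Q_g,\psi_x)=b(g)-F(g,x),\qquad b(g)=2C_3a+h(W_g).
\]
By \eqref{eq:eta}, $\norm b_2\le C_4a$ with $C_4=2C_3+9C_2$. Also $K\le4C_3\le2C_4$. Choose $\varphi=48C_4a$. Lemma~\ref{lem:criterion} and \eqref{eq:signal} give $\rk Z\ge2^ta/2$ with $t=\Omega(k^2/a^2)$. This proves the proposition for small $a_2$.
\end{proof}

\section{Semidefinite extension complexity of separability}\label{sec:xc}

By Lemma~\ref{lem:slack}, it suffices for the lower bounds to estimate $\rk\Sl_{d',a'}$ for some $d'\le d$ and $a'\ge a$. The additive $1$ in that lemma is absorbed by decreasing the constants $c$ and $a_0$ and increasing $d_0$.

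\subsection{Upper bounds}\label{sec:upper}

Consider the states on $\C^d\otimes\C^d$ that are marginals of states on $\Sym^m(\C^d)\otimes\Sym^m(\C^d)$. They include all separable states. By~\cite[Thm.~1.4]{JWX}, each of them is within trace distance $\sqrt{d-1}/(2m)$ of $\Sep(d:d)$.

For $d\ge4$ and $a\le1$, take $m=\lceil\sqrt d/(2a)\rceil\le\sqrt d/a$. Writing complex matrices in real form doubles their size, so $r(d,a)\le2\binom{d+m-1}m^2$. The estimates
\[
 \binom{d+m}m\le\bigl(e(1+m/d)\bigr)^d,\qquad\binom{d+m}m\le\bigl(e(1+d/m)\bigr)^m
\]
give the two lines of \eqref{eq:upper}.

\subsection{Errors up to $d^{-1/2}$}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Only the lower bound remains. Proposition~\ref{prop:one}, with $n=d$ and error $d^{-1/2}$, gives rank at least $e^{c_1d}$. This suffices when $a^2d$ is bounded below by a constant. We may therefore assume $a^2d\le\delta_0^8$, for a small universal $\delta_0$ chosen below.

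\paragraph{A test of linear sum-of-squares degree.}
Let $N=\lfloor d/4\rfloor$. Fix $0<\gamma\le1/2$ whose binary entropy, in nats, is less than $c_1$. Put $t=\lfloor\gamma N\rfloor$. For large $d_0$ we have $t\ge\max\{16,\gamma N/2\}$ and $N^{-1/2}\le a_1$. For a test $Q$ on $\C^N\otimes\C^N$, define
\[
 f_Q(y)=h(Q)-N^{-2}\ip{y\otimes y}{Q(y\otimes y)},\qquad y\in\{\pm1\}^N.
\]
This function has degree at most four.

Suppose that every $f_Q+N^{-1/2}$ were $t$-sos. Their Gram matrices would factor the corresponding submatrix of $\Sl_{N,N^{-1/2}}$ with size $\sum_{j\le t}\binom Nj<e^{c_1N}$. This contradicts Proposition~\ref{prop:one}. Fix $Q$ such that
\begin{equation}\label{eq:notsos}
 f_Q+N^{-1/2}\text{ is not $t$-sos.}
\end{equation}

\paragraph{Shrinking the states.}
Identify $\C^{4N}$ with $(\C^4)^N$. For $p\in(S^3)^N$, define the contraction $T_p:\C^{4N}\to\C^N$ by $(T_pu)_i=\ip{p_i}{u_i}$, and put
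\[
 Q_p=h(Q)I+(T_p\otimes T_p)^*\bigl(Q-h(Q)I\bigr)(T_p\otimes T_p).
\]
The second summand has spectrum in $[-h(Q),1-h(Q)]$, so $Q_p$ is a test. That summand is nonpositive on product vectors and vanishes on some of them. Hence $h(Q_p)=h(Q)$.

For $\xi\in(S^3)^N$, let $\psi_\xi=N^{-1/2}(\xi_1,\dots,\xi_N)$ and $Z(p,\xi)=\Sl_{4N,a}(Q_p,\psi_\xi)$. Then $Z$ is continuous with values in $[0,2]$. Define $\delta$ by $\delta^4=2a\sqrt N$, so that
\[
 \delta^8=4Na^2\le a^2d\le\delta_0^8.
\]
If $\ip{p_i}{\xi_i}=\delta y_i$ for all $i$, then $T_p\psi_\xi=\delta y/\sqrt N$, and
\[
 Z(p,\xi)=a+\delta^4f_Q(y).
\]

\paragraph{The rank bound.}
Suppose $\rk Z\le r$. By Proposition~\ref{prop:lift}, the function $\delta^4f_Q+a+2^{N+1}r(2\delta)^{t/2}$ is $t$-sos. By \eqref{eq:notsos}, the function $\delta^4f_Q+2a$ is not. Thus $2^{N+1}r(2\delta)^{t/2}>a$. Using $16\le t\le N/2$, we obtain
\[
 r>\frac{\delta^{4-t/2}}{2^{N+2+t/2}\sqrt N}\ge4^{-N}\delta^{-t/4}\ge4^{-N}\delta^{-\gamma N/8}.
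\]
Choose $\delta_0=4^{-16/\gamma}$. Then
\[
 r\ge\delta^{-\gamma N/16}\ge(a^2d)^{-\gamma N/128},
\]
which proves the theorem.
\end{proof}

\subsection{Larger errors}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Put $L=\log(a^{-1}\log d)$. For small $a_0$, the hypothesis implies $1\le L\le\log d$. Let
\[
 k=\max\Bigl\{1,\Bigl\lfloor\frac{\log d}{3L}\Bigr\rfloor\Bigr\}\ge\frac{\log d}{6L}.
\]
If $k=1$, take $n=d\ge a^{-2}$. Otherwise take $n=\lceil k^2/a^2\rceil$. In that case $k\le\log d$ gives $n\le e^{3L}$, and so $n^k\le d$. In both cases, Proposition~\ref{prop:circuit} gives rank at least $\exp(c_2k^2/a^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppt}]
The lower bound follows from Proposition~\ref{prop:one} with $n=d$ and the last part of Lemma~\ref{lem:slack}.

For the upper bound we use the following result of~\cite{LOCC}. For each $m$-extendible state on $\C^d\otimes\C^d$, there is a separable state whose outcome distribution under every PPT measurement differs by $O(\sqrt{(\log d)/m})$ in $\ell_1$ distance. Optimizing over $m$-extendible states therefore has error at most $a$ on PPT tests for some $m=O(a^{-2}\log d)$. This formulation has size at most $2d^{m+1}$.
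\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For the first statement we may assume $\beta\ge1$. If $a\le d^{-1/2}$, use Theorem~\ref{thm:small} and $d^\theta\log d=O_\theta(d)$. Otherwise use Theorem~\ref{thm:large} and
\[
 \log^2(a^{-1}\log d)=O_\beta\bigl((a^{-1}\log d)^{2-\beta}\bigr)=O_\beta\bigl(a^{\beta-2}\log d\bigr).
\]

For the second statement, the two theorems give $\log r(d,a)=\Omega(\min\{d,a^{-2}\})$ when $a\le a_0$. With $s=a\sqrt d\ge1$, the second line of \eqref{eq:upper} equals $Cd\log(2+s^2)/s$. This is $o(d)$ as $s\to\infty$.
\end{proof}

\section{Approximate disentanglers at small error}\label{sec:dis}

\begin{proof}[Proof of Corollary~\ref{cor:dis}]
By~\cite[Prop.~6.1]{GHR}, an $(\varepsilon,\delta)$-approximate disentangler with input dimension $D$ yields a formulation of size at most $2(D+3d^2+1)$ and additive error $\varepsilon+\delta$. Theorem~\ref{thm:small} then gives
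\[
 2(D+3d^2+1)\ge\Bigl(2+\frac1{a^2d}\Bigr)^{cd}.
\]
The right side is at least $2^{cd}$. For large $d$, it follows that $D$ is at least a quarter of the right side.

Conversely, take $m$ as in Section~\ref{sec:upper}. Following~\cite{JWX}, let the channel receive a state on $\Sym^m(\C^d)\otimes\Sym^m(\C^d)$ and keep one register of each party. This is an $(a,0)$-approximate disentangler. Its input dimension $\binom{d+m-1}m^2$ obeys the first bound in \eqref{eq:upper}.
\end{proof}

\end{document}
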